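\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib,tikz}
\usetikzlibrary{arrows.meta}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\def\ind{\perp\!\!\!\perp}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Efficient estimation in every missing data DAG\\ with an identified full law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

The missing data directed acyclic graphs (m-DAGs) of \citet{nabi2022} describe a large family of missing-not-at-random models that are identified without parametric assumptions. \citet{levis2025} point out that little is known about efficient estimation in such models, and work out one case, a mean in the two-variable permutation model. Here we treat every m-DAG whose full law is identified, with any number of discrete or continuous variables and an unrestricted target law. We give (i) a complete criterion for full law identification that allows recorded values to affect later missingness, (ii) the efficiency bound for any bounded mean, and (iii) an estimator that attains the bound in all of these graphs. Our main result is (iii). It requires smoothness only of the missingness propensities, and none of any regression function or density. We show that the amount of smoothness required is sharp in every graph.

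\section{Identification when proxies affect missingness}

\citet{nabi2020} showed that the only obstacles to full law identification are self-censoring edges and the colluders of \citet{bhattacharya2019}. Their proof uses the independence of each variable and its own indicator, given all other variables and indicators. That independence can fail once a proxy has children, as it does in the permutation model of \citet{robins1997} (see also \citealp{saki2026}). We therefore need a different argument, and it will also be the basis for estimation.

Let $X=(X_0,X_1,\dots,X_K)$, where $X_0$ is always observed and each $X_k\equiv L_k^{(1)}$ has at least two possible values. We observe $O=(X_0,R,L)$, where the proxy $L_k$ is $X_k$ if $R_k=1$ and ``?'' otherwise. In an m-DAG nothing in $(R,L)$ points into $X$, while $R_k$ may have parents in $X$, $R$ and $L$. The full law of $(X,R)$ is the target law of $X$ times $\prod_k p(R_k\mid \mathrm{pa}(R_k))$. All propensities lie strictly between zero and one. Define
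\[
J_k=\{j: R_j\to R_k \text{ or } L_j\to R_k\},\qquad S_k=\{j\ge1: X_j\to R_k\},
\]
and number the variables so that $J_k\subseteq\{1,\dots,k-1\}$. The absence of self-censoring and of colluders, including colluders formed through a proxy, is the condition
\begin{equation}\label{eq:star}
S_k\cap(J_k\cup\{k\})=\emptyset\quad\text{for every }k.
\end{equation}
Figure~\ref{fig:ex} gives an example. There $R_1$ and $X_1$ are d-connected given $R_2$, so the independence above fails. It is not a submodel of a permutation model either: the proxy edges force the order $1,2,3$, under which $X_1\to R_3$ is not allowed.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[b/.style={->,thick,blue,>=Stealth},g/.style={->,thick,gray,>=Stealth}]
\foreach \k/\x in {1/0,2/3,3/6}{
 \node (X\k) at (\x,3) {$X_{\k}$};
 \node (R\k) at (\x,1.5) {$R_{\k}$};
 \node (L\k) at (\x,0) {$L_{\k}$};
 \draw[g] (R\k)--(L\k);
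 \draw[g] (X\k) to[out=-125,in=125] (L\k);}
\draw[b] (X1)--(X2); \draw[b] (X2)--(X3); \draw[b] (X1) to[out=20,in=160] (X3);
\draw[b] (X2)--(R1); \draw[b] (X3)--(R2); \draw[b] (X1)--(R3);
\draw[b] (L1)--(R2); \draw[b] (L2)--(R3);
\end{tikzpicture}
\caption{An m-DAG with proxy edges that satisfies \eqref{eq:star}.}\label{fig:ex}
\end{figure}

A \emph{pattern} is a set $M\subseteq\{1,\dots,K\}$. Let $I_M$ indicate that exactly the variables in $M$ are missing, and let $X_{-M}$ denote the others. Sums over $M$ run over nonempty patterns. We index the propensities by
\[
\cA=\{N\cup\{k\}: 1\le k\le K,\ N\subseteq J_k\}.
\]
For $A=N\cup\{k\}$ with $k=\max A$, let $\pi_A$ be the propensity of $R_k=1$ when the missing members of $J_k$ are those in $N$, and let $\theta_A=\mathrm{logit}\,\pi_A$. These are functions of a subvector $V_A$ of $X$ determined by the graph. Condition \eqref{eq:star} ensures that $V_A$ is part of $X_{-A}$.

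Write $M_k=(M\cap J_k)\cup\{k\}$. The odds $\omega_M=\E(I_M\mid X)/\E(I_\emptyset\mid X)$ satisfy
\[
\log\omega_M=\sum_{k=1}^K\big(\log\pi_{M_k}-\log\pi_{\{k\}}\big)-\sum_{k\in M}\theta_{M_k}.
\]
We pair these odds with
\[
\beta_M=-\theta_M\,1(M\in\cA)+\sum_{l:\,M\subseteq J_l}\log\pi_{M\cup\{l\}} .
\]
In general $\omega_M$ depends on variables missing in pattern $M$. In contrast, under \eqref{eq:star}, \emph{$\beta_M$ depends only on $X_{-M}$}. We regard both as functions of the vector $\theta=\theta(X)\in\mathbb{R}^{\cA}$, and a dot denotes the gradient in $\theta$. The next lemma shows that $\beta_M$ is the leading term of $\log\omega_M$ in a triangular system.

\begin{lemma}\label{lem:tri}
Let $(\ell_M,b_M)$ be either the increments of $(\log\omega_M,\beta_M)$ from $\theta'$ to $\theta=\theta'+\delta$, or their derivatives at $\theta$ in direction $\delta$. There are a total order $\prec$ on nonempty patterns and a constant $C$, depending only on $K$, such that
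\[
|\ell_M-b_M|\le C\sum_{M'\prec M}|b_{M'}|,\qquad |\delta|\le C\sum_M|b_M|.
\]
\end{lemma}

\begin{proof}
Write patterns as increasing words. Put $M'\prec M$ if $M'$ is a proper prefix of $M$, or if $M'$ has the \emph{larger} letter at the first position where the two differ.

The increment or derivative of $\log\pi_A$ is $c_A\delta_A$ for some $c_A\in[0,1]$. For $A\in\cA$ this gives $\delta_A=-b_A+\sum_{l:A\subseteq J_l}c_{A\cup\{l\}}\delta_{A\cup\{l\}}$, where each $l$ exceeds $\max A$. Iterating,
\begin{equation}\label{eq:ext}
|\delta_A|\le\sum_{M':\ A\text{ is a prefix of }M'}|b_{M'}|,
\end{equation}
where $M'=A$ is included. This proves the second claim.

Now write $M=N\cup\{k\}$ with $k=\max M$ and $k\notin N$, and set $\ell_\emptyset=0$. Since $M_l=N_l$ unless $k\in J_l$,
\[
\ell_M-\ell_N=-\delta_{M_k}+\sum_{l:\,k\in J_l}\big(c_{M_l}\delta_{M_l}-c_{N_l}\delta_{N_l}\big).
\]
The terms whose index contains $M$ add up to $b_M$. Every other index $A$ arises from $M$ by deleting at least one letter and possibly appending $l>k$, and it ends in a letter larger than the first one deleted. So at the position of that deletion $A$ has a larger letter than $M$. Hence $A$ and all its extensions precede $M$, and \eqref{eq:ext} bounds $|\delta_A|$ by $\sum_{M'\prec M}|b_{M'}|$. Finally $N$ is empty or precedes $M$, so the first claim follows by induction on $|M|$.
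\end{proof}

Weighting the triangular system yields the pointwise inequality used throughout the paper. Let $[u]_T$ denote $u$ truncated to $[-T,T]$, and let $q_T(u)=|u|\min(|u|,T)$ for a scalar or vector $u$. From now on $c,C>0$ denote constants depending only on $K$ and the bound $B$ below.

\begin{lemma}\label{lem:mono}
There are weights $a_M>0$, depending only on $K$ and $B$, such that for all $\theta,\theta'\in[-B,B]^{\cA}$, $\delta\in\mathbb{R}^{\cA}$ and $0<T\le\infty$,
\begin{align}
\sum_M a_M\,[\beta_M(\theta)-\beta_M(\theta')]_T\,\{\omega_M(\theta)-\omega_M(\theta')\}&\ge q_T(\theta-\theta'),\label{eq:mono1}\\
\sum_M a_M\,[\dot\beta_M(\theta)^\top\delta]_T\;\dot\omega_M(\theta)^\top\delta&\ge q_T(\delta).\label{eq:mono2}
\end{align}
\end{lemma}

\begin{proof}
Both left sides have the form $\sum_M a_Mw_M[b_M]_T\ell_M$ with $c\le w_M\le C$. For $0<\eta\le1$ we have $|[b]_T|\,|b'|\le\eta q_T(b)+q_T(b')/\eta$, as is seen by separating the cases $|b'|\le\eta|b|$ and $|b'|>\eta|b|$. With $\eta$ small, Lemma~\ref{lem:tri} therefore gives
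\[
w_M[b_M]_T\ell_M\ge c\,q_T(b_M)-C\sum_{M'\prec M}q_T(b_{M'}).
\]
The same lemma gives $q_T(\delta)\le C'\sum_Mq_T(b_M)$ for some $C'=C'(K)$. Starting from the last pattern, choose the weights so that $c\,a_M-C\sum_{M''\succ M}a_{M''}\ge C'$, and sum.
\end{proof}

For $g=(g_M)$, with $g_M$ a function of $X_{-M}$, define the augmentation term
\[
\rho(\theta,g)=\sum_M\{I_M-I_\emptyset\,\omega_M(\theta)\}\,g_M .
\]
It is a function of $O$, and at the true $\theta$ it has mean zero given $X$. We can now settle identification.

\begin{theorem}\label{thm:id}
The full law of an m-DAG is identified if and only if \eqref{eq:star} holds. In that case, among laws with all $|\theta_A|\le B$, the total variation distance between two full laws is at most $C$ times that between their observed laws.
\end{theorem}

\begin{proof}
Assume \eqref{eq:star}, and let $Q(dx)=\Pb(X\in dx,I_\emptyset=1)$, which is observed. On pattern $M$ the full law is $\omega_M\,dQ$, and the observed law is its $X_{-M}$-marginal. Suppose $\theta$ and $\theta'$ come from full laws with the same observed law, and that $b_{M'}=0$ $Q$-almost everywhere for all $M'\prec M$. By Lemma~\ref{lem:tri}, $\omega_M(\theta)=e^{b_M}\omega_M(\theta')$. Since $b_M$ depends only on $X_{-M}$ and the marginals agree, $b_M=0$. By induction all $b_M$ vanish, so $\theta=\theta'$ and the full laws agree.

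For stability, let $\Pb,\Pb'$ be the two observed laws and put $g_M=a_M\,\mathrm{sign}(b_M)$. Dividing \eqref{eq:mono1} by $T$ and letting $T\to0$ gives
\[
\int|\theta-\theta'|\,dQ\le\Pb\rho(\theta',g)=(\Pb-\Pb')\rho(\theta',g)\le C\,\mathrm{TV}(\Pb,\Pb').
\]
The claim follows because each $\omega_M$ is bounded and Lipschitz in $\theta$.

The converse uses the usual counterexamples. Let the components of $X$ be independent, each on two values coded $\pm1$, and let the indicators other than $R_k$ be fair coins. If $k\in S_k$, take $\Pb(X_k=x,R_k=r)=1/4+tx(1-r)$. If $j\in S_k\cap J_k$, take $X_j$ uniform and give $R_k$ the propensity $1/2+tX_j(1-R_j)$; this is allowed because $L_j$ determines $R_j$. In both cases the full law varies with $t$ and the observed law does not.
\end{proof}

\section{Efficiency bounds}

Efficient influence functions are available for the permutation model \citep{robins1997,levis2025} and the no self-censoring model \citep{malinsky2022}. Both are saturated, so the influence function is unique. A general m-DAG restricts the observed law, and one must then find the best of many influence functions. \citet{guo2026} give inverse weighted estimators for a broad class of m-DAGs, and \citet{phung2026} and \citet{nabi2026} study tangent spaces of Markov and nested Markov models. We know of no estimator that has been shown to be efficient in a general nonparametric m-DAG.

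From here on we assume \eqref{eq:star} and $|\theta_A|\le B$, and leave the target law unrestricted. The parameter is $\psi=\E\{h(X,R)\}$ for a function with $|h|\le1$, whose value on pattern $M$ we write as $h_M(X)$. We use $\|\cdot\|$ for the $L_2$ norm, under the target law, of a vector of functions. Consider the augmented inverse weighted functions of \citet{robins1994},
\[
\varphi(\theta,g)=I_\emptyset\Big\{h_\emptyset+\sum_M\omega_M(\theta)h_M\Big\}+\rho(\theta,g),
\qquad \dot\varphi(\theta,g)=I_\emptyset\sum_M(h_M-g_M)\,\dot\omega_M(\theta).
\]
At the true $\theta$, every $g$ gives $\E\{\varphi(\theta,g)\mid X\}=\E(h\mid X)$.

The best $g$ solves a saddle point problem. Lemma~\ref{lem:mono} lets us make that problem coercive by a known change of variables, a device familiar in numerical analysis \citep{ciarlet2012}. Let $z=(\gamma,\delta)$, where $\gamma_M\in L_2(X_{-M})$ and $\delta_A\in L_2(V_A)$. For a constant $\alpha>0$ and a second such pair $z'=(\gamma',\delta')$, define
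\begin{align*}
g_M(\theta,z)&=\gamma_M+\alpha\,a_M\,\dot\beta_M(\theta)^\top\delta,\\
F(\theta,z)[z']&=\varphi\{\theta,g(\theta,z)\}\,\rho(\theta,\gamma')+\dot\rho(\theta,\gamma')^\top\delta-\dot\varphi\{\theta,g(\theta,z)\}^\top\delta'.
\end{align*}
The dots on $\rho$ and $\varphi$ refer to their first argument only. Write $F(\theta,z)[z']=F_0(\theta)[z']+F_1(\theta)[z,z']$, with $F_0$ linear and $F_1$ bilinear.

\begin{theorem}\label{thm:eif}
For a sufficiently small $\alpha=\alpha(K,B)$, and any working value $\bar\theta$ with $|\bar\theta_A|\le B$,
\begin{equation}\label{eq:coer}
\Pb F_1(\bar\theta)[z,z]\ge c\|z\|^2 .
\end{equation}
At the true $\theta$ there is a unique $z^*$ with $\Pb F(\theta,z^*)[z']=0$ for all $z'$. Put $g^*=g(\theta,z^*)$ and $\varphi^*=\varphi(\theta,g^*)$. Then
\begin{equation}\label{eq:orth}
\E\{\dot\varphi_A(\theta,g^*)\mid V_A\}=0\quad\text{for all }A\in\cA,
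\end{equation}
and $\varphi^*-\psi$ is the efficient influence function for $\psi$. Its variance is at most $C$.
\end{theorem}

\begin{proof}
Let $e_M=a_M\dot\beta_M(\bar\theta)^\top\delta$. In $F_1(\bar\theta)[z,z]$ the two terms $\dot\rho(\bar\theta,\gamma)^\top\delta$ cancel, so \eqref{eq:mono2} with $T=\infty$ gives
\[
F_1(\bar\theta)[z,z]\ge\rho(\bar\theta,\gamma)^2+\alpha\rho(\bar\theta,e)\rho(\bar\theta,\gamma)+\alpha I_\emptyset|\delta|^2
\ge\tfrac12\rho(\bar\theta,\gamma)^2-\tfrac12\alpha^2\rho(\bar\theta,e)^2+\alpha I_\emptyset|\delta|^2 .
\]
We have $\Pb\rho(\bar\theta,\gamma)^2\ge\sum_M\E(I_M\gamma_M^2)\ge c\|\gamma\|^2$, $\Pb\rho(\bar\theta,e)^2\le C\|\delta\|^2$ and $\E(I_\emptyset|\delta|^2)\ge c\|\delta\|^2$. This proves \eqref{eq:coer}. The forms $\Pb F_0$ and $\Pb F_1$ are bounded, so the Lax--Milgram theorem gives a unique $z^*=(\gamma^*,\delta^*)$, with $\|z^*\|\le C$. The variance bound follows, and taking $\gamma'=0$ gives \eqref{eq:orth}.

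Full data scores have the form $u(X)+s_\delta(X,R)$, where $\E u=0$ and $s_\delta$ is the score for moving $\theta$ in direction $\delta$. The observed data tangent space is the closure of their conditional expectations given $O$. Differentiating $\E(\varphi\mid X)=\E(h\mid X)$ and $\E(\rho\mid X)=0$ in $\theta$ gives, for every $g$,
\[
\E(\varphi s_\delta)+\E(\dot\varphi^\top\delta)=\E(hs_\delta),\qquad \E(\rho s_\delta)+\E(\dot\rho^\top\delta)=0.
\]
By the first identity and \eqref{eq:orth}, $\E\{\varphi^*(u+s_\delta)\}=\E\{h(u+s_\delta)\}$, which is the pathwise derivative of $\psi$. So $\varphi^*-\psi$ is an influence function.

By the second identity and the defining equation with $\delta'=0$, the function $\varphi^*-\E(s_{\delta^*}\mid O)$ is orthogonal to every $\rho(\theta,\gamma')$. These are all the square integrable $f(O)$ with $\E(f\mid X)=0$, since such an $f$ is determined by its values on the incomplete patterns. Their orthogonal complement is the closure of $\{\E(u(X)\mid O):u\in L_2(X)\}$. After centering, this shows that $\varphi^*-\psi$ lies in the tangent space.
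\end{proof}

\section{Estimation without conditions on the target law}

A one-step estimator based on Theorem~\ref{thm:eif} would need a convergence rate for $g^*$. But $g^*$ is defined implicitly and typically depends on all the variables, even when each propensity depends on few. Our estimator needs only consistency for $g^*$, which can be achieved under any target law.

For one outcome missing at random, \citet{liu2017} use higher order influence functions to trade smoothness of the regression against smoothness of the propensity. \citet{hirshberg2021} obtain efficiency from a Donsker condition on the regression, with no smoothness of the propensity. We go in the opposite direction, and use an online one-step estimator \citep{vanderlaan2014}. Its nuisance is updated by kernel stochastic approximation \citep{dieuleveut2016} so as to cancel the bias accumulated so far, much as in defensive forecasting \citep{vovk2005}. What makes this possible in an m-DAG is \eqref{eq:mono2}, which supplies a correcting direction that is observable in each pattern and works for every target law.

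\medskip\noindent\textbf{Condition (H).} The state space is a compact Euclidean set. Each $\theta_A$ lies in a known reproducing kernel Hilbert space $H_A$ that is dense in the continuous functions of $V_A$, with a continuous kernel satisfying $k_A(v,v)\le1$. For a known $B$, $\|\theta\|_H^2=\sum_A\|\theta_A\|^2_{H_A}\le B^2$.
\medskip

By uniform continuity, each domain can be partitioned into at most $m(\varepsilon)<\infty$ cells within which $\|k_A(v,\cdot)-k_A(v',\cdot)\|_{H_A}\le\varepsilon$. We may take $m(2)=1$. Define
\[
\epsilon_n=\inf_{0<\varepsilon\le2}\{\varepsilon+m(\varepsilon)n^{-1/8}\},\qquad T=(3/\epsilon_n)^{1/4}.
\]
Then $n^{-1/8}\le\epsilon_n\le3$ and $\epsilon_n\to0$. Hence $1\le T\to\infty$, while $T^2\epsilon_n$ is at most $3$ and tends to zero.

Split $3n$ independent observations into three folds of size $n$. In each step below, $\Pn$ is the average over the fold used in that step.

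\medskip\noindent\emph{Step 1 (propensities).} On the first fold, let $\widehat\theta$ minimize $\sup_{\theta'}\Pn\, d(\bar\theta,\theta')$ over $\bar\theta$, where both arguments range over the ball $\|\cdot\|_H\le B$ and
\[
d(\bar\theta,\theta')=-\sum_M\{I_M-I_\emptyset\omega_M(\bar\theta)\}\,a_M\{\beta_M(\bar\theta)-\beta_M(\theta')\}-\tfrac12I_\emptyset|\bar\theta-\theta'|^2 .
\]
This is a minimax moment estimator in the style of \citet{dikkala2020}. The ball is compact in the uniform norm, so the minimum is attained.

\medskip\noindent\emph{Step 2 (initial augmentation).} Let $\cH$ be the space of pairs $z=(\gamma,\delta)$ with each $\gamma_M$ in a Gaussian kernel space and each $\delta_A\in H_A$. On the second fold, solve the linear system
\[
\Pn F(\widehat\theta,\widehat z)[z']+n^{-1/4}\langle\widehat z,z'\rangle_{\cH}=0\quad\text{for all }z'\in\cH,
\]
taking $\widehat z=0$ if there is no unique solution. Set $\widehat g_M=[g_M(\widehat\theta,\widehat z)]_T$. On the same fold, define the norm
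\[
\|\delta\|_n^2=\|\delta\|_H^2+\sqrt n\,\Pn(I_\emptyset|\delta|^2),
\]
and let $k_{n,A}$ be the reproducing kernel of $H_A$ under this norm.

\medskip\noindent\emph{Step 3 (online correction).} Pass once through the third fold $O_1,\dots,O_n$. Starting from $\delta_1=0$, and with a sufficiently large constant $\Lambda=\Lambda(K,B)$, set
\begin{align*}
g_{i,M}&=\widehat g_M+\Lambda\,a_M\,[\dot\beta_M(\widehat\theta)^\top\delta_i]_T,\\
\delta_{i+1,A}&=\delta_{i,A}+\dot\varphi_A(\widehat\theta,g_i)(O_i)\;k_{n,A}(V_{A,i},\cdot).
\end{align*}
Only complete cases change $\delta_i$, and $g_{i,M}$ depends only on $X_{-M}$, so all quantities are observable. Compute $n^{-1}\sum_i\varphi(\widehat\theta,g_i)(O_i)$, and let $\widehat\psi$ be its average over the three cyclic rotations of the folds.

\begin{theorem}\label{thm:main}
Take any m-DAG whose full law is identified, and assume (H).
\begin{enumerate}
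\item[(a)] For every $n$ and every target law, $\E|\widehat\psi-\psi|\le C/\sqrt n$, where $C$ depends only on $K$ and $B$.
\item[(b)] For every target law,
\[
\widehat\psi-\psi=\Pb_{3n}(\varphi^*-\psi)+o_{\Pb}(n^{-1/2}).
\]
Thus $\widehat\psi$ is asymptotically normal and efficient. The sample variance of the summands $\varphi(\widehat\theta,g_i)(O_i)$ is consistent for $\mathrm{var}(\varphi^*)$.
\item[(c)] Part (b) still holds if $h$ is replaced in Steps 2 and 3 by an estimate $\widehat h$ from the first fold with $|\widehat h|\le1$, $\|\widehat h-h\|=o_{\Pb}(1)$ and $\Pb(\widehat h-h)=o_{\Pb}(n^{-1/2})$, the last mean being under the full law.
\end{enumerate}
\end{theorem}

The proof is in the appendix. It rests on the fact that the total first order error from using $\widehat\theta$ is exactly an inner product with the last iterate:
\begin{equation}\label{eq:tele}
\sum_{i=1}^n\big\{\dot\varphi(\widehat\theta,g_i)^\top(\theta-\widehat\theta)\big\}(O_i)=\langle\delta_{n+1},\theta-\widehat\theta\rangle_n .
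\end{equation}
Inequality \eqref{eq:mono2} makes the iterates drift back toward zero. As a result the right side is $o_{\Pb}(\sqrt n)$, however slowly $\widehat g$ converges.

Next we show that the smoothness requirement is sharp, graph by graph. Suppose each variable takes values in a unit cube. Let $d=\max_A\dim V_A\ge1$, the largest total dimension of the variables that point to one indicator, directly or through proxies. Let $\mathcal P(s)$ be the model with an arbitrary target law and each $\theta_A$ in the unit H\"older ball of order $s$.

\begin{proposition}\label{prop:sharp}
Take any m-DAG whose full law is identified. If $s>d/2$, then Theorem~\ref{thm:main} applies throughout $\mathcal P(s)$. If $s<d/2$, there is a function $h(X)$ with $|h|\le1$ such that, for estimators based on $n$ observations,
\[
\inf_{\widetilde\psi}\ \sup_{\mathcal P(s)}\E|\widetilde\psi-\psi|\gtrsim n^{-2s/(2s+d)}\gg n^{-1/2}.
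\]
\end{proposition}

\begin{proof}
If $d/2<s'<s$, the H\"older ball is bounded in the Sobolev space of order $s'$, which satisfies (H) after rescaling its kernel. The lower bound is derived in the appendix.
\end{proof}

So the threshold is set by the parent sets of the indicators, and not by the total number of variables. In the HIV example of \citet{levis2025}, for instance, the outcome is binary and only the probability of being tested given the covariates must be smooth. No rate is needed for the conditional odds or the density ratio that enter their one-step estimator.

Part (c) also covers a setting raised by those authors, in which confounders $W$, a binary treatment $D$ and a bounded outcome $Y$ may all be partly missing. Let these be components of $X$. Assume consistency, $D\ind Y^1\mid W$, and that $e(W)=\Pb(D=1\mid W)$ is bounded away from zero. Write $\mu(W)=\E(Y\mid D=1,W)$.

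\begin{corollary}
Assume \eqref{eq:star} and (H). Let $\widehat\mu$ and $\widehat e$ be $L_2$-consistent estimates from the first fold, with $\widehat\mu$ and $1/\widehat e$ uniformly bounded and $\|\widehat\mu-\mu\|\,\|\widehat e-e\|=o_{\Pb}(n^{-1/2})$. Then $\widehat\psi$, computed with $\widehat h=\widehat\mu+D(Y-\widehat\mu)/\widehat e$, is efficient for $\E(Y^1)$.
\end{corollary}

\begin{proof}
Let $h=\mu+D(Y-\mu)/e$, and rescale $Y$ so that $|h|,|\widehat h|\le1$. With $h$ held fixed, $\E h$ has the same value and pathwise derivative as $\E(Y^1)$, and hence the same efficient influence function. Also $\Pb(\widehat h-h)=\Pb\{(e-\widehat e)(\mu-\widehat\mu)/\widehat e\}$, so Theorem~\ref{thm:main}(c) applies.
\end{proof}

\begin{remark}
The constants from our proofs grow quickly with $K$, and Step 1 need not be convex. If the graph also restricts the target law, $\widehat\psi$ remains valid but may be inefficient in that smaller model. We do not treat the boundary case $s=d/2$, hidden causes of the indicators, or graphs in which only the target law is identified.
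\end{remark}

\appendix

\section*{Appendix: Proof of Theorem \ref{thm:main}}

It suffices to treat one rotation of the folds. We prove the three parts together, with $\widehat h=h$ in (a) and (b). In Steps 2 and 3, $\varphi$ and $F$ are formed with $\widehat h$, while $z^*$, $g^*$ and $\varphi^*$ always refer to $h$. The symbol $\Pb$ integrates over a new draw of $(X,R)$, holding estimated functions fixed.

\paragraph{The propensities.} We show that
\begin{equation}\label{eq:pilot}
\E\|\widehat\theta-\theta\|^2\le C\epsilon_n/\sqrt n .
\end{equation}
Since $\rho$ has mean zero at $\theta$, we have $\Pb d(\theta,\theta')\le-c\|\theta'-\theta\|^2$. By \eqref{eq:mono1} without truncation, $\Pb d(\bar\theta,\theta)\ge c\|\bar\theta-\theta\|^2$. The definition of $\widehat\theta$ gives $\Pn d(\widehat\theta,\theta)\le\sup_{\theta'}\Pn d(\theta,\theta')$. Together these yield
\[
\tfrac c2\|\widehat\theta-\theta\|^2\le\sup_{\bar\theta}\big\{(\Pb-\Pn)d(\bar\theta,\theta)-\tfrac c2\|\bar\theta-\theta\|^2\big\}+\sup_{\theta'}\big\{(\Pn-\Pb)d(\theta,\theta')-c\|\theta'-\theta\|^2\big\}.
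\]
Let $Z(u)$ be the supremum of $|(\Pn-\Pb)d(\bar\theta,\theta)|+|(\Pn-\Pb)d(\theta,\bar\theta)|$ over those $\bar\theta$ in the ball with $\|\bar\theta-\theta\|\le u$. Each supremum in the display is at most
\[
Z(u)+\{Z(\infty)-cu^2/2\}_+\le Z(u)+CZ(\infty)^2/u^2.
\]

Both functions in $Z(u)$ are Lipschitz in $\bar\theta(X)$ and vanish at $\bar\theta=\theta$. By symmetrization and vector contraction \citep{maurer2016}, $\E Z(u)$ is at most $C$ times the sum over $A$ of the Rademacher averages of $\{f:\|f\|_{H_A}\le2B,\ \|f\|\le u\}$. Each average is at most $C\{n^{-1}\sum_j\min(u^2,\lambda_j)\}^{1/2}$, where $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $k_A$ under the law of $V_A$ \citep[Theorem 6.5]{bartlett2005}.

We have $\sum_j\lambda_j\le1$. Also $\sum_{j>m(\varepsilon)}\lambda_j\le\varepsilon^2$, because every $k_A(v,\cdot)$ is within $\varepsilon$ of a fixed subspace of dimension at most $m(\varepsilon)$. Therefore
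\[
\E Z(u)\le C\big\{(m(\varepsilon)u^2+\varepsilon^2)/n\big\}^{1/2},\qquad \E Z(\infty)\le C/\sqrt n.
\]
The Efron--Stein inequality then gives $\E Z(\infty)^2\le C/n$. Taking $u=n^{-1/8}$ proves \eqref{eq:pilot}.

\paragraph{The modified kernels.} Let $\kappa_n(X)=\sum_Ak_{n,A}(V_A,V_A)$. We claim that
\begin{equation}\label{eq:kern}
\E\|\widehat\theta-\theta\|_n^2\le C,\qquad \E\,\Pb\kappa_n\le C\epsilon_n .
\end{equation}
The first bound follows from \eqref{eq:pilot} and independence of the folds. For the second, suppose $v$ lies in a cell of probability $p>0$ that contains $N$ complete cases from the second fold. Comparing $f(v)$ with the values of $f$ at those cases gives
\[
f(v)^2\le2\varepsilon^2\|f\|_{H_A}^2+2(n/N)\,\Pn(I_\emptyset f^2).
\]
Also $f(v)^2\le\|f\|^2_{H_A}$. Hence $k_{n,A}(v,v)\le2\varepsilon^2+4\sqrt n/(N+1)$, including when $N=0$. The count $N$ is binomial with success probability at least $cp$, so $\E\{1/(N+1)\}\le C/(np)$. Summing over cells gives $\E\,\Pb\kappa_n\le C\{\varepsilon^2+m(\varepsilon)/\sqrt n\}$, as required.

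\paragraph{The initial augmentation.} We show that
\begin{equation}\label{eq:ghat}
\E\|\widehat g\|^2\le C,\qquad\|\widehat g-g^*\|=o_{\Pb}(1).
\end{equation}
Let $\lambda=n^{-1/4}$. The forms $F_0$ and $F_1$ involve only the values $z(X)$ and $z'(X)$, with bounded coefficients, and $|z(X)|\le\|z\|_{\cH}$. They are therefore a bounded random element of $\cH$ and a bounded random Hilbert--Schmidt operator on $\cH$. Let $\xi$ be the sum of the corresponding norms of $(\Pn-\Pb)F_0(\widehat\theta)$ and $(\Pn-\Pb)F_1(\widehat\theta)$. Conditioning on the first fold gives $\E\xi^2\le C/n$, so $\xi\le\lambda/2$ except with probability $C/\sqrt n$.

On that event, \eqref{eq:coer} shows that the system in Step 2 is coercive on $\cH$, so it has a unique solution. Fix $\bar z\in\cH$, and put $w=\widehat z-\bar z$ and $r(\bar z)=\sup_{\|z'\|\le1}|\Pb F(\widehat\theta,\bar z)[z']|$. Then
\begin{align*}
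c\|w\|^2+\tfrac\lambda2\|w\|_{\cH}^2&\le\Pn F_1(\widehat\theta)[w,w]+\lambda\|w\|^2_{\cH}=-\Pn F(\widehat\theta,\bar z)[w]-\lambda\langle\bar z,w\rangle_{\cH}\\
&\le r(\bar z)\|w\|+2\lambda(1+\|\bar z\|_{\cH})\|w\|_{\cH}.
\end{align*}
It follows that $\|\widehat z-\bar z\|^2\le Cr(\bar z)^2+C\lambda(1+\|\bar z\|_{\cH})^2$.

Taking $\bar z=0$ gives $\|\widehat g\|\le C$ on the event. Its complement contributes at most $CT^2/\sqrt n\le C$ to $\E\|\widehat g\|^2$, which proves the first claim. Next, the equation defining $z^*$ gives
\[
r(\bar z)\le C\|\bar z-z^*\|+C(1+\|\bar z\|_{\cH})\big(\|\widehat\theta-\theta\|+\|\widehat h-h\|\big).
\]
Since $\cH$ is dense in $L_2$, we may fix $\bar z$ arbitrarily close to $z^*$ and then let $n\to\infty$. Thus $\|\widehat z-z^*\|=o_{\Pb}(1)$. The second claim follows by dominated convergence, because $\dot\beta_M$ is bounded and continuous, truncation is Lipschitz, and $T\to\infty$.

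\paragraph{The online correction.} Write $\E'$ for expectation given the first two folds. With those folds fixed, define $v_A=\E\{\dot\varphi_A(\widehat\theta,\widehat g)\mid V_A\}$. Then $|v|\le CT$ and $\|v\|\le C(1+\|\widehat g\|)$. Moreover $\|v\|=o_{\Pb}(1)$, by \eqref{eq:orth}, \eqref{eq:pilot}, \eqref{eq:ghat} and dominated convergence. Separating the cases $|\delta|\le T$ and $|\delta|>T$ shows that
\[
|v|\,|\delta|\le|v|^2+Cq_T(\delta),
\]
with $C$ not depending on $\Lambda$. By \eqref{eq:mono2}, for $\Lambda$ large enough,
\[
\Pb\{\dot\varphi(\widehat\theta,g_i)^\top\delta_i\}\le\Pb(v^\top\delta_i)-\Lambda\,\Pb\{I_\emptyset\, q_T(\delta_i)\}\le\|v\|^2-\Pb q_T(\delta_i).
\]
Since $|g_i|\le CT$, the reproducing property gives
\[
\|\delta_{i+1}\|_n^2\le\|\delta_i\|_n^2+2\{\dot\varphi(\widehat\theta,g_i)^\top\delta_i\}(O_i)+CT^2(I_\emptyset\kappa_n)(O_i).
\]
The functions $\delta_i$ and $g_i$ do not depend on $O_i$. Taking expectations and summing over $i$,
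\[
\E'\|\delta_{n+1}\|_n^2+2\sum_i\E'\,\Pb q_T(\delta_i)\le Cn\big(\|v\|^2+T^2\Pb\kappa_n\big).
\]
Also $|g_i-\widehat g|^2\le C\min(|\delta_i|,T)^2\le Cq_T(\delta_i)$. Hence
\begin{equation}\label{eq:online}
\frac1n\E'\|\delta_{n+1}\|_n^2+\frac1n\sum_i\E'\|g_i-\widehat g\|^2\le C\big(\|v\|^2+T^2\Pb\kappa_n\big).
\end{equation}
By \eqref{eq:kern} and \eqref{eq:ghat}, the right side has expectation at most $C$ and is $o_{\Pb}(1)$.

\paragraph{The expansion.} Expanding $\varphi(\theta,g_i)$ about $\widehat\theta$ and using \eqref{eq:tele},
\[
\frac1n\sum_i\varphi(\widehat\theta,g_i)(O_i)-\Pb\widehat h
=\frac1n\sum_i\big\{\varphi(\theta,g_i)(O_i)-\Pb\widehat h\big\}-\frac1n\langle\delta_{n+1},\theta-\widehat\theta\rangle_n+\mathrm{Rem},
\]
where $\E|\mathrm{Rem}|\le CT\,\E\|\widehat\theta-\theta\|^2\le CT\epsilon_n/\sqrt n$. By Cauchy--Schwarz, \eqref{eq:kern} and \eqref{eq:online}, the inner product term has absolute mean at most $C/\sqrt n$ and is $o_{\Pb}(n^{-1/2})$.

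The first term on the right is an average of martingale differences, because $\Pb\varphi(\theta,g)=\Pb\widehat h$ for every $g$. Its second moment is at most $Cn^{-2}\sum_i(1+\E\|g_i\|^2)\le C/n$. This proves (a). Its difference from $\Pn(\varphi^*-\psi)$ is again a martingale average, with conditional second moment at most
\[
\frac C{n^2}\sum_i\big(\E'\|g_i-g^*\|^2+\|\widehat h-h\|^2\big)=o_{\Pb}(1/n),
\]
by \eqref{eq:ghat} and \eqref{eq:online}. Since $\Pb\widehat h=\psi+o_{\Pb}(n^{-1/2})$, averaging over rotations gives the expansion in (b) and (c). Finally,
\[
\Pb\{\varphi(\widehat\theta,g_i)-\varphi^*\}^2\le C\big(T^2\|\widehat\theta-\theta\|^2+\|g_i-g^*\|^2+\|\widehat h-h\|^2\big).
\]
So the mean squared difference between the summands and the $\varphi^*(O_i)$ is $o_{\Pb}(1)$, and the sample variance is consistent. \qed

\section*{Appendix: Proof of the lower bound in Proposition \ref{prop:sharp}}

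We adapt the mixture construction of \citet{robins2009}, adding a sign mask so that patterns with a missing proxy carry no information. Constants here may depend on $s$ and $d$.

Choose $k$ such that $U=V_{\{k\}}$ has dimension $d$. By \eqref{eq:star}, $U$ does not include $X_k$. Let $U$ be uniform on $[0,1]^d$, let $X_k$ take two values coded $Y=\pm1$, and let the other components of $X$ be constant. All indicators except $R_k$ are independent fair coins. Put $\sigma(u)=\prod_{j\le d}\mathrm{sign}(u_j-1/2)$ and $h=\sigma(U)Y$.

Divide $[0,1]^d$ into $m\asymp n^{2d/(2s+d)}$ equal cubes, with an even number on each side. Since $s<d/2$, we have $n/m\to0$. Fix a smooth nonzero function $\phi$ with $|\phi|\le1$, supported inside the unit cube and odd about its center in each coordinate. Let $\phi_j$ be its rescaling to cube $j$, and let $\chi=\sum_j\zeta_j\phi_j$ for signs $\zeta_j=\pm1$. Put $a=c_0m^{-s/d}$ with $c_0\le1/16$.

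Call an observation \emph{informative} if no proxy pointing to $R_k$ is missing. Give $R_k$ the propensity $1/2+a\chi(U)$ for informative observations, and $1/2$ otherwise. Under the two hypotheses $\pm$, set
\[
\E(Y\mid U)=\pm\frac{\sigma(U)\chi(U)}{2+4a\chi(U)}.
\]
For small $c_0$ all these laws lie in $\mathcal P(s)$. Since $\int\chi=0$, we have $\psi=\mp\int2a\chi^2/(2+4a\chi)$. The two hypotheses are therefore separated by a constant multiple of $a$, whatever the signs $\zeta_j$.

Integrating $\E(Y\mid U)$ over any one coordinate of $U$ gives zero. Indeed, by oddness, the integral of $\chi/(2+4a\chi)$ along that coordinate is the same in each cube on the line, and $\sigma$ has opposite signs on the two halves of the line. Uninformative observations thus have the same law under all our distributions.

An informative observation is a function of $(U,R_k,R_kY)$ and independent coins. In cube $j$, the density of this triple relative to a uniform $U$ and fair $R_k$ and $Y$ is $1+\zeta_j(f\pm f')$, where
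\[
f=2a(2R_k-1)\phi_j(U),\qquad f'=\tfrac12R_kY\sigma(U)\phi_j(U).
\]
Draw the $\zeta_j$ independently and uniformly. Condition on which observations are informative and on the cubes containing them; the law of this allocation is the same under both hypotheses. The two mixtures are then products over cubes. A cube holding $r$ observations contributes the density
\[
p_\pm=\frac12\sum_{\zeta=\pm1}\prod_{i=1}^r\{1+\zeta(f_i\pm f_i')\}.
\]
These densities agree if $r\le1$, and they would agree for every $r$ if all $f_i$ were zero. Since $|f_i|\le2a\le1/8$ and $|f_i'|\le1/2$, it follows that $|p_+-p_-|\le aC^r$ and $p_\pm\ge(3/8)^r$.

Squared Hellinger distance is subadditive over products, and a given cube holds $r$ observations with probability at most $(n/m)^r$. The squared Hellinger distance between the two mixtures is therefore at most
\[
m\sum_{r\ge2}(Cn/m)^ra^2\le C'n^2a^2/m\le C''c_0^2
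\]
for large $n$. For small $c_0$ their total variation distance is below $1/2$. Le Cam's inequality for two mixtures now bounds the minimax risk below by a multiple of $a\asymp n^{-2s/(2s+d)}$. \qed

\end{document}
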